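# ON THE THRESHOLD OF CONSISTENCY FOR REDESCENDING *M*-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an *M*-estimator of location globally minimizes a continuous monotone criterion that is flat beyond $r$ median absolute deviations. If $r<2+\sqrt2$, it is inconsistent for some smooth symmetric density, whatever the shape of the criterion. The constant is best possible in every dimension: one criterion with $r=2+\sqrt2$ is consistent for all symmetric laws that have their center in the support and a unique, positive median absolute deviation. For the same class of laws, the exact cutoffs for the tuning constant are found for the Cauchy, biweight and Welsch criteria.

*Key words and phrases.* *M*-estimators, rejection point, tuning constant, robustness, consistency.

## 1. Introduction.

Suppose a center of symmetry is to be estimated, and nothing is known about the shape of the error distribution. Freedman and Diaconis (1982) showed that an *M*-estimator with a nonconvex criterion may then be inconsistent. They treated three particular criteria, and for two of them conjectured how large the tuning constant must be to remove the trouble. One might hope to avoid the trouble by choosing a better criterion. This paper determines how far that is possible: an estimator scaled by the median absolute deviation (MAD) can reject observations at $2+\sqrt2$ MADs and remain consistent, but no sooner.

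To fix notation, let $X_1,X_2,\cdots$ be independent copies of a random vector $X$ in $\mathbb R^d$, and let $Y_i=\theta+X_i$. The classical case is $d=1$. The criterion $M$ is a function on $[0,\infty)$. For a vector $z$, write $M(z)=M(|z|)$, where $|z|$ is the Euclidean norm. Put $\psi=M'$ where the derivative exists. Given a tuning constant $k>0$, the estimator $T_n$ is any global minimizer in $t$ of

$$\sum_{i=1}^n M\Big(\frac{Y_i-t}{k\sigma_n}\Big).\tag{1.1}$$

The following is assumed throughout.

**(1.2)** $M$ is continuous and nondecreasing, $M(0)=0<M(u)$ for $u>0$, and $M(u+v)\le M(u)+M(v)+C$ for some constant $C\ge0$ and all $u,v\ge0$.

The last requirement is met if $M$ is bounded, or concave on a half-line. Minimizers of (1.1) exist, because the limit of (1.1) as $|t|\to\infty$ exceeds its value at $Y_1$. The error laws to be considered are these:

**(1.3)** $X$ and $-X$ have the same law, $0$ is in its support, and $|X|$ has a unique median $\sigma$, which is positive.

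No moments or densities are required. The scale $\sigma_n$ in (1.1) may be the population MAD $\sigma$, as in Freedman and Diaconis (1982). It may also be the sample MAD, that is, the median distance from the $Y_i$ to their coordinatewise median. Under (1.3), either choice has $\sigma_n\to\sigma$ almost surely, and only this will be used. The counterexamples will belong to a much smaller class:

**(1.4)** $X$ has a symmetric, infinitely differentiable density, which is positive on an open ball about $0$, is zero elsewhere, and attains its maximum only at $0$; also $\sigma=1$.

Call $(M,k)$ *universally consistent* if, for every law satisfying (1.3), almost surely every sequence of global minimizers converges to $\theta$. Say that $(M,k)$ *fails* if there are a law satisfying (1.4) and an $\varepsilon>0$ such that, almost surely, for all large $n$, every global minimizer is farther than $\varepsilon$ from $\theta$.

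If $M$ is constant on $[r,\infty)$, the estimator disregards residuals larger than $kr$ MADs. The least such value of $kr$ is the rejection point, in the terminology of Hampel (1974).

**THEOREM 1.1.** *Suppose (1.2), and let $M$ be constant on $[r,\infty)$. If $kr<2+\sqrt2$, then $(M,k)$ fails in every dimension. If $M$ is differentiable on $(0,\infty)$, the same holds when $kr=2+\sqrt2$.*

Both assertions are sharp in every dimension, as Theorem 2.1 will show.

The closest earlier work is that of Freedman and Diaconis (1982) and Mizera (1994). Freedman and Diaconis obtained their examples by smoothing a symmetric law with three or four atoms, chosen to make the expectation of $M''$ negative. They also gave consistency theorems for convex criteria and for unimodal densities. Mizera proved their conjecture that a sufficiently large tuning constant restores consistency at symmetric laws, and no priority is claimed for that conclusion. (I know his paper only from its abstract and opening remarks, so some overlap with the one-dimensional cases of Proposition 1.1 and Theorem 2.2 below is possible.) For the different problem of contaminating a fixed model, see Salibian-Barrera and Zamar (2004) and Klooster and Nielsen (2025). I know of no earlier counterpart to Theorems 1.1 and 2.1.

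Theorem 1.1 cannot be obtained from the sign of $E\,M''$. For instance, take $d=k=1$ and $\psi(u)=\min\{u,(3-u)/2\}_+$ for $u\ge0$. Then $E\,M''(X)\ge\frac14$ for every symmetric density with MAD 1, so the true center is always a local minimum of the expected criterion. Yet the rejection point is 3, and the estimator fails.

The argument rests instead on an exact test, in which second differences replace second derivatives. Let

$$D(x,t)=M(x+t)+M(x-t)-2M(x),\qquad x,t\in\mathbb R^d,\tag{1.5}$$

and consider the condition

$$D(x,t)+D(y,t)\ge0\qquad\text{for all }t\text{ and all }|x|\le 1/k\le|y|.\tag{1.6}$$

**PROPOSITION 1.1.** *Suppose (1.2).*

a) *If (1.6) holds, then $(M,k)$ is universally consistent. Otherwise $(M,k)$ fails.*

b) *There is a cutoff $k_M\in[0,\infty]$ such that (1.6) holds if and only if $k\ge k_M$.*

c) *If (1.6) is false for $d=1$, it is false for every $d$. If $M(\sqrt v)$ is concave in $v$, then $k_M$ does not depend on $d$.*

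The use of four atoms $\pm x,\pm y$, and of the symmetrized difference (1.5), comes from Freedman and Diaconis. Part a) says that such laws are the only obstruction.

Here are three standard criteria. In each, $M''$ decreases strictly from $0$ to the point $y_0$ where it attains its minimum, and $x_0$ denotes the root in $(0,y_0)$ of $M''(x_0)=-M''(y_0)$.

**EXAMPLE 1.1** (Cauchy). Let $M(u)=\log(1+u^2)$. Then $y_0=\sqrt3$, and $1/x_0=(\sqrt{32}-5)^{-1/2}\doteq1.234$.

**EXAMPLE 1.2** (biweight). Let $M(u)=1-(1-u^2)_+^3$. Then $y_0=\sqrt{3/5}$, and $1/x_0=\sqrt{10}+\sqrt5\doteq5.398$.

**EXAMPLE 1.3** (Welsch). Let $M(u)=1-e^{-u^2/2}$. Then $y_0=\sqrt3$, and $x_0$ solves $(1-x_0^2)e^{-x_0^2/2}=2e^{-3/2}$, so $1/x_0\doteq1.502$.

For Examples 1.1 and 1.2 with $d=1$, Freedman and Diaconis proved inconsistency for a range of $k$ below $1/x_0$. On the strength of preliminary computations, they suggested consistency above $1/x_0$. Theorem 2.2 shows that $k_M=1/x_0$ in all three examples and in every dimension.

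The origin of the number $2+\sqrt2$ can be described informally. Take $k=1$, place equal masses at $\pm1$ and $\pm(2+s)$, and move the estimate from $0$ to $1+s$. The absolute residuals $1,1,2+s,2+s$ become $s,1,2+s,3+2s$. So the move gains $M(1)-M(s)$, and loses at most $M(r)-M(2+s)$. Local stability requires $M$ to curve upward inside the MAD at least as fast as it curves downward outside. This makes the gain exceed the loss unless $1-s^2\le(r-2-s)^2$. The most demanding choice is $s=1/\sqrt2$.

## 2. Positive results.

The first result shows that the constant in Theorem 1.1 cannot be increased. With $r_*=2+\sqrt2$, define

$$M_*(u)=\begin{cases}u^2/2&\text{for }0\le u\le1,\\ r_*-(r_*-u)^2/2&\text{for }1\le u\le r_*,\\ r_*&\text{for }u\ge r_*.\end{cases}\tag{2.1}$$

This function satisfies (1.2). Its $\psi$-function rises with slope $1$, jumps upward by $\sqrt2$ at $u=1$, and then descends to zero with slope $-1$.

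**THEOREM 2.1.** *The pair $(M_*,1)$ is universally consistent in every dimension. For each $r>2+\sqrt2$ there is also an infinitely differentiable $M$, satisfying (1.2), quadratic near $0$ and constant on $[r,\infty)$, such that $(M,1)$ is universally consistent in every dimension.*

**THEOREM 2.2.** *Let $M$ be as in Example 1.1, 1.2 or 1.3, and let $d\ge1$. Then $(M,k)$ is universally consistent for $k\ge1/x_0$, and fails for $k<1/x_0$.*

For smooth criteria the usual limit theory holds throughout the consistent range, even at the cutoff.

**THEOREM 2.3.** *Suppose (1.2), (1.3) and (1.6). Suppose $M(z)$ is twice continuously differentiable on $\mathbb R^d$, with $M''(0)>0$, and that $\nabla M(z)$ and $|z|\nabla^2M(z)$ are bounded. Put*

$$Z=X/(k\sigma),\qquad A=E\,\nabla^2M(Z),\qquad V=E\,\nabla M(Z)\nabla M(Z)^T.$$

*Then $A$ is positive definite. For any measurable choice of $T_n$, the law of $\sqrt n\,(T_n-\theta)$ tends to $N(0,k^2\sigma^2A^{-1}VA^{-1})$.*

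This applies to the three examples when $k\ge 1/x_0$, and to the smooth criteria of Theorem 2.1.

**REMARK.** For normal data on the line, $2+\sqrt2$ MADs is about $2.30$ standard deviations, and the biweight cutoff is about $3.64$. So the customary biweight constant $4.685$, used with the normalized MAD, is in the consistent range. The weight function $\psi(u)/u$ of (2.1) is not monotone. The least rejection point attainable with nonincreasing weights is not determined here; it lies between $2+\sqrt2$ and $\sqrt{10}+\sqrt5$.

## 3. Proofs.

Take $\theta=0$, and write $a=1/k$ and $Z=X/(k\sigma)$. Thus $a$ is the unique median of $|Z|$. By (1.2),

$$|M(z-t)-M(z)|\le M(t)+C.\tag{3.1}$$

Hence $D(\cdot,t)$ is bounded; it is also continuous and even. By symmetry,

$$H(t):=E\{M(Z-t)-M(Z)\}=\tfrac12E\,D(Z,t).\tag{3.2}$$

The function $H$ is continuous, and $H(0)=0$. The first lemma is a version of the standard compactness argument for minimum contrast estimators.

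**LEMMA 3.1.** *Suppose (1.2) and (1.3). Almost surely, for every choice of global minimizers, the sequence $t_n=T_n/(k\sigma_n)$ is bounded, and all its limit points minimize $H$.*

**PROOF.** Let $P_n$ be the empirical law of $X_1/(k\sigma_n),\cdots,X_n/(k\sigma_n)$. Almost surely, $P_n$ converges weakly to the law of $Z$; fix a sample sequence for which it does. The point $t_n$ minimizes

$$H_n(t)=\int\{M(z-t)-M(z)\}\,P_n(dz),$$

so $H_n(t_n)\le0$.

Suppose $|t_n|\to\infty$ along a subsequence. If $M$ is bounded, tightness gives $H_n(t_n)\to\sup M-E\,M(Z)$. This limit is positive, since $0$ is in the support of $Z$. If $M$ is unbounded, choose $R$ with $P_n\{|z|<R\}\ge\frac34$ for all large $n$. The integrand is at least $M(t)-2M(R)-C$ for $|z|<R$, and at least $-M(t)-C$ everywhere. Therefore

$$H_n(t_n)\ge\tfrac12M(t_n)-2M(R)-C\to\infty.$$

Either case is a contradiction, so $t_n$ is bounded.

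If $s_n\to s$, the integrands defining $H_n(s_n)$ are uniformly bounded by (3.1), and converge uniformly on compact sets. So $H_n(s_n)\to H(s)$, and the same holds along subsequences. Now pass to the limit in $H_n(t_n)\le H_n(t)$. □

**LEMMA 3.2.** *Suppose (1.3). Let $q$ be bounded and continuous, with $q(0)>0$ and $q(x)+q(y)\ge0$ for $|x|\le a\le|y|$. Then $E\,q(Z)>0$.*

**PROOF.** By dividing any mass on the sphere $|z|=a$, write the law of $Z$ as $\frac12(\mu+\nu)$, where $\mu$ and $\nu$ are probabilities on $\{|z|\le a\}$ and $\{|z|\ge a\}$ respectively. Then

$$2E\,q(Z)=\iint\{q(x)+q(y)\}\,\mu(dx)\,\nu(dy),$$

and the integrand is nonnegative and continuous.

The support of $\mu$ contains $0$. The support of $\nu$ contains a point $y_1$ with $|y_1|=a$, for otherwise the median of $|Z|$ would not be unique. Taking $x=y=y_1$ in the hypothesis gives $q(y_1)\ge0$. So the integrand is positive at $(0,y_1)$, which is in the support of $\mu\times\nu$. □

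**PROOF OF PROPOSITION 1.1.** *Claim a).* Suppose (1.6), and let $t\ne0$. Since $D(0,t)=2M(t)>0$, Lemma 3.2 applies to $D(\cdot,t)$, and gives $H(t)>0$. By Lemma 3.1, $T_n\to0$.

Next, suppose $D(x,t)+D(y,t)<0$ for some $|x|\le a\le|y|$. By continuity we may assume $0<|x|<a<|y|$. Choose smooth symmetric densities $g_1$ and $g_2$, compactly supported in $\{0<|z|<a\}$ and $\{|z|>a\}$ respectively, and so concentrated near $\pm x$ and $\pm y$ that

$$\int D(z,t)\{g_1(z)+g_2(z)\}\,dz<0.$$

Let $b$ be a smooth radial density which decreases strictly in $|z|$ on the unit ball and vanishes outside it. Put $b_R(z)=R^{-d}b(z/R)$. Take $R$ so large that the open ball of radius $R$ contains the supports of $g_1$ and $g_2$, and that $b_R$ gives mass less than $\frac12$ to $\{|z|<a\}$. There is then an $\alpha\in(0,1)$ such that $\alpha b_\eta+(1-\alpha)b_R$ gives that set mass exactly $\frac12$, for every $\eta<a$. Let $Z$ have density

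$$f=\tfrac12(1-\delta)(g_1+g_2)+\delta\{\alpha b_\eta+(1-\alpha)b_R\}.$$

Since $D(\cdot,t)$ is bounded, we can fix $\delta>0$ so small that $H(t)<0$ for every $\eta<a$. Then take $\eta$ so small that $f$ attains its maximum only at $0$. The median of $|Z|$ is $a$, so $X=kZ$ satisfies (1.4). The minimizers of $H$ form a closed set which omits $0$. By Lemma 3.1, $(M,k)$ fails.

*Claim b).* By continuity, the set of $k$ satisfying (1.6) is closed in $(0,\infty)$. Suppose it contains $k=1/a$, and fix $t\ne0$. The sums $\sum_{j=1}^JD(jt,t)$ telescope, and are bounded by (3.1). Hence $\liminf_jD(jt,t)\le0$, and (1.6) shows that $D(x,t)\ge0$ for all $|x|\le a$.

Now let $a'<a$ and $|x|\le a'\le|y|$. If $|y|\ge a$, then $D(x,t)+D(y,t)\ge0$ by (1.6). If $|y|<a$, both terms are nonnegative. So (1.6) holds for every larger $k$.

*Claim c).* For the first assertion, take $x,y,t$ on one line through $0$. For the second, put $\phi(v)=M(\sqrt v)$, $v=|x|^2+|t|^2$ and $w=2\langle x,t\rangle$. Then

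$$D(x,t)=\phi(v+w)+\phi(v-w)-2\phi(|x|^2).$$

By concavity this is nonincreasing in $|w|$. So $D(x,t)\ge D(|x|,|t|)$, where the right side is computed in dimension one. □

**LEMMA 3.3.** *Suppose (1.2), and suppose (1.6) holds with $d=k=1$. Let $M$ be constant on $[r,\infty)$, with $r>1$. Then there is a $c\ge0$ such that*

$$M(u)-cu^2/2\ \text{ is nondecreasing on }[0,1],\tag{3.3}$$

$$M(u)+c(r-u)^2/2\ \text{ is convex on }[1,\infty)\text{ and is least at }u=r.\tag{3.4}$$

**PROOF.** For $t=1/N$, let $c_N=t^{-2}\min_{|x|\le1}D(x,t)$. By (1.6),

$$D(x,t)\ge c_Nt^2\ \text{ for }|x|\le1,\qquad D(y,t)\ge-c_Nt^2\ \text{ for }y\ge1.$$

Taking $y=r+1$ shows that $c_N\ge0$. On the other hand,

$$2M(1)=\sum_{|j|<N}(N-|j|)\,D(jt,t)\ge N^2c_Nt^2=c_N.$$

So $c_N$ tends to a finite $c\ge0$ along a subsequence.

If $\varphi$ is smooth with compact support, then $t^{-2}\int D(u,t)\varphi(u)\,du\to\int M\varphi''$ as $t\to0$. Thus, in the sense of distributions, $M''\ge c$ on $(-1,1)$ and $M''\ge-c$ on $(1,\infty)$. The function in (3.3) is therefore even and convex on $[-1,1]$, hence nondecreasing on $[0,1]$. The function in (3.4) is convex, and its right derivative at $r$ is zero. □

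**PROOF OF THEOREM 1.1.** Absorb $k$ into $M$, so that $k=1$ and $r\le2+\sqrt2$. Enlarging $r$ if necessary, assume $r\ge3$. By Proposition 1.1 it suffices to take $d=1$, assume (1.6), and deduce that $r=2+\sqrt2$ and that $M$ is not differentiable.

For $0\le s\le1$, take $x=1$, $y=2+s$ and $t=1+s$. Then

$$D(x,t)+D(y,t)=M(s)-M(1)+M(3+2s)-M(2+s).$$

By (3.3), (1.6) and (3.4),

$$\tfrac12c(1-s^2)\le M(1)-M(s)\le M(3+2s)-M(2+s)\le M(r)-M(2+s)\le\tfrac12c(r-2-s)^2.\tag{3.5}$$

At $s=0$ this gives $0<M(1)\le\frac12c(r-2)^2$, so $c>0$. At $s=1/\sqrt2$ it then gives $(r-2-1/\sqrt2)^2\ge\frac12$. Since $r\ge3$, we conclude that $r\ge2+\sqrt2$.

So $r=2+\sqrt2$, and (3.5) holds with equality throughout at $s=1/\sqrt2$. Suppose $M$ is differentiable. The function in (3.3) is constant on $[s,1]$, so $\psi(1)=c$. The function in (3.4) attains its minimum at $y=2+s$, so $\psi(y)=c(r-y)=c/\sqrt2$. Finally, equality holds in (1.6), so $D(\cdot,t)$ has a local minimum at $y$. As $y+t>r$ and $y-t=1$,

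$$0=\psi(y+t)+\psi(y-t)-2\psi(y)=c(1-\sqrt2).$$

This contradicts $c>0$. □

In the next lemma and the proof after it, $M=M_*$ and $r=2+\sqrt2$. Put $K=r-M$. Thus $K(u)=r-u^2/2$ on $[0,1]$, and $K(u)=\frac12(r-u)_+^2$ on $[1,\infty)$. The function $K$ is nonincreasing, and it is convex on $[1,\infty)$.

**LEMMA 3.4.** *If $|y|\ge1$ and $|t|=\tau$, then $D(y,t)\ge-B(\tau)$, where*

$$B(\tau)=\sup_{p\ge0}\{K(p)-2K(p+\tau)\}.$$

**PROOF.** Replacing $y$ by $-y$ if necessary, assume $\langle y,t\rangle\ge0$. Put $p=|y-t|$ and $q=|y+t|$, so $p\le q$ and $|y|\le q$. If $q\ge r$, then

$$-D(y,t)=K(p)-2K(|y|)\le K(p)-2K(p+\tau).$$

If $q<r$, move $y$ outward along its ray, at unit speed, until $q=r$. We have $0\le\psi(u)\le r-u$ on $[0,r]$, with equality on the right for $u>1$. During the motion $D(y,t)$ is Lipschitz, and almost everywhere its derivative is at most

$$\psi(p)+\psi(q)-2\psi(|y|)\le(r-p)+(r-q)-2(r-|y|)=2|y|-p-q\le0.$$

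So $D(y,t)$ does not increase, and the first case applies at the end of the motion. □

**PROOF OF THEOREM 2.1.** We verify (1.6) with $k=1$. Let $|x|\le1\le|y|$ and $\tau=|t|$, and assume without loss that $\langle x,t\rangle\ge0$. Put $g(u)=M(u)-u^2/2$. Then $g=0$ on $[0,1]$, while $g(u)=(u-1)(r-1-u)$ on $[1,r]$. So $g\ge0$ on $[0,r-1]$, and $g$ decreases on $[r-1,\infty)$. By the parallelogram law,

$$D(x,t)=\tau^2+g(|x-t|)+g(|x+t|).\tag{3.6}$$

*Case 1: $\tau\le\sqrt2$.* Here $|x\pm t|\le r-1$, so $D(x,t)\ge\tau^2$. The derivative of $M(u)+u^2/2$ equals $2u$, $r$ and $u$ on the three intervals of (2.1), so it is nonnegative and nondecreasing. Hence $M(z)+|z|^2/2$ is convex on $\mathbb R^d$, which gives $D(y,t)\ge-\tau^2$.

*Case 2: $\sqrt2\le\tau\le2$.* Since $|x-t|^2\le1+\tau^2\le5<(r-1)^2$, we have $g(|x-t|)\ge0$. Since $|x+t|\le1+\tau$ and $r-1\le1+\tau\le r$, we have

$$g(|x+t|)\ge g(1+\tau)=\tau(\sqrt2-\tau).$$

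So $D(x,t)\ge\sqrt2\,\tau$ by (3.6). By Lemma 3.4, it remains to show that $K(p)-2K(p+\tau)\le\sqrt2\,\tau$ for all $p\ge0$.

For $p\ge3$ this is clear, as $K(p)<1$. The function $K(p)+\sqrt2\,p$ increases on $[0,1]$, is convex on $[1,3]$, and equals $\frac32+2\sqrt2$ at both $1$ and $3$. So for $p\le3$,

$$K(p)+\sqrt2\,p\le\tfrac32+2\sqrt2.$$

For $z=p+\tau\ge1$, completing the square gives

$$2K(z)+\sqrt2\,z=(r-z)_+^2+\sqrt2\,z\ge\sqrt2\,r-\tfrac12=\tfrac32+2\sqrt2.$$

Subtracting the two displays yields the required inequality.

*Case 3: $\tau\ge2$.* Put $\rho=(r-\tau)_+$, so $\rho\le\sqrt2$. For $p\le r-1$,

$$K(p)-2K(p+\tau)\le r-\tfrac12p^2-(\rho-p)_+^2\le r-\tfrac13\rho^2.$$

For $p\ge r-1$, the left side is at most $\frac12$. Thus $B(\tau)\le r-\frac13\rho^2$.

The numbers $|x\pm t|$ lie in $[\tau-1,\tau+1]$, and their sum is at least $2\tau$. On that interval $K$ lies below its chord, and the chord has nonpositive slope. Consequently

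$$K(|x-t|)+K(|x+t|)\le K(\tau-1)+K(\tau+1)\le\tfrac12(\rho+1)^2+\tfrac12(\rho-1)^2=\rho^2+1.$$

Also $2K(|x|)\ge2r-1$, so $D(x,t)\ge2r-2-\rho^2$. By Lemma 3.4,

$$D(x,t)+D(y,t)\ge r-2-\tfrac23\rho^2\ge\sqrt2-\tfrac43>0.$$

This proves (1.6), and Proposition 1.1a gives the first assertion.

For the second, let $\varphi$ be a smooth probability density supported in $[1,1+\delta]$, and put

$$\widetilde M(u)=\int M_*(u/\kappa)\,\varphi(\kappa)\,d\kappa.$$

By Proposition 1.1b, each $M_*(\cdot/\kappa)$ with $\kappa\ge1$ satisfies (1.6) with tuning constant 1. The condition is linear in $M$, so $\widetilde M$ satisfies it too. Clearly $\widetilde M$ satisfies (1.2), is a multiple of $u^2$ on $[0,1]$, and is constant beyond $(1+\delta)r_*$. The substitution $\kappa=u/v$ shows that it is infinitely differentiable for $u>0$. Take $\delta$ small. □

The next lemma reduces the work for bounded criteria to small values of $t$.

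**LEMMA 3.5.** *Let $d=1$. Suppose $M$ satisfies (1.2) and is continuously differentiable, with $M\le1$ and $\psi\le L$. Let $0<t_0<t_1$ and $a\le t_1$, and let $\Phi$ be a continuously differentiable function such that*

i) *$D(x,t)\ge\Phi(t)$ for $0\le x\le a$ and $0\le t\le t_1$;*

ii) *$D(y,t)\ge-\Phi(t)$ for $y\ge0$ and $0\le t\le t_0$;*

iii) *$\Phi'\ge L$ on $[t_0,t_1]$, and $\Phi(t_1)\ge1$.*

*Then (1.6) holds with $k=1/a$.*

**PROOF.** We may take $x,y,t\ge0$. Since $\partial D(y,t)/\partial t=\psi(y+t)-\psi(y-t)\ge-L$, condition iii) extends ii) to all $t\le t_1$. For $t\ge t_1\ge x$, the function $D(x,t)$ is nondecreasing in $t$, so $D(x,t)\ge1$. And $D(y,t)\ge-M(y)\ge-1$, because $M(y+t)\ge M(y)$. □

**PROOF OF THEOREM 2.2.** In each example (1.2) holds and $M(\sqrt v)$ is concave. By Proposition 1.1, it suffices to show that $k_M=1/x_0$ when $d=1$.

If $x_0<1/k<y_0$, then $M''(1/k)+M''(y_0)<0$. So (1.6) is false at $x=1/k$, $y=y_0$ and small $t$. By Proposition 1.1b, $k_M\ge1/x_0$. It remains to verify (1.6) with $k=1/x_0$. Write $s=t^2$ throughout.

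*The Cauchy criterion.* With $w=1/(1+u^2)$, direct calculation gives

$$e^{D(u,t)}=1-2sw+s(4+s)w^2.$$

Minimizing over $w$ shows that $e^{D(y,t)}\ge(1+s/4)^{-1}$ for all $y$. If $|x|\le x_0$, the corresponding $w$ is at least $(1+\sqrt2)/4$, so $4w^2-2w\ge\frac14$. Therefore $e^{D(x,t)}\ge1+s/4$, and (1.6) follows.

*The biweight.* Here $\psi(u)=6u(1-u^2)_+^2\le1.72$, and $x_0^2=(3-2\sqrt2)/5$. Apply Lemma 3.5 with

$$\Phi(t)=4.8t^2-5t^4+2t^6,\qquad t_0=0.2,\qquad t_1=0.55.$$

For $u,t\ge0$ with $u+t\le1$, expansion of the polynomial gives

$$D(u,t)=s\{30(u^2-0.6+s/2)^2-4.8+12s-5.5s^2\}.\tag{3.7}$$

For $u\le x_0$ and $t\le t_1$ this formula applies, and it decreases in $u$. Its value at $x_0$ is $4.8s-12(\sqrt2-1)s^2+2s^3\ge\Phi(t)$. This proves i).

Let $t\le0.2$. If $y\le1-t$, then (3.7) gives $D(y,t)+\Phi(t)\ge7s^2-3.5s^3\ge0$. If $y\ge1-t$, then $\partial D(y,t)/\partial y=\psi(y-t)-2\psi(y)$. This is plainly nonnegative for $y\ge1$. It is also nonnegative for $1-t\le y<1$, because there

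$$\frac{\psi(y-t)}{\psi(y)}=\Big(1-\frac ty\Big)\Big(1+\frac t{1-y}\Big)^2\Big(1-\frac t{1+y}\Big)^2\ge\frac34\cdot4\cdot\Big(\frac89\Big)^2>2.$$

So $D(y,t)\ge D(1-t,t)$ for $y\ge1-t$, and ii) follows.

Finally, $\Phi'(t)\ge9.6t-20t^3$. The right side is concave, equals $1.76$ at $t_0$, and exceeds $1.95$ at $t_1$. Also $\Phi(t_1)>1.04$. This proves iii).

*The Welsch criterion.* Here $\psi\le e^{-1/2}<0.607$. Put $m=2e^{-3/2}\doteq0.44626$, and apply Lemma 3.5 with

$$\Phi(t)=m\,(1-e^{-0.28t^2})/0.28,\qquad t_0^2=0.69,\qquad t_1^2=3.6.$$

Let $\lambda=(1-x_0^2)/2$, so that $2e^{-x_0^2/2}=m/\lambda$. Since $0.56e^{-0.22}>m$, we have $\lambda<0.28$. For $0\le x\le x_0$, the inequality $\cosh w\le e^{w^2/2}$ gives

$$D(x,t)=2e^{-x^2/2}(1-e^{-s/2}\cosh xt)\ge2e^{-x^2/2}(1-e^{-(1-x^2)s/2})\ge m\,\frac{1-e^{-\lambda s}}{\lambda}\ge\Phi(t).$$

This proves i).

For ii), let $0<t\le t_0$ and $y>0$, and put $w=yt$. Then

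$$-\frac{\partial D(y,t)}{\partial t}=2te^{-s/2}Q,\qquad Q=e^{-y^2/2}\,\frac{\sinh w}{w}\,(y^2-w\coth w).$$

Since $\Phi'(t)=2mte^{-0.28s}$ and $D(y,0)=\Phi(0)=0$, it is enough to show that $Q\le me^{0.22s}$. We may assume $Q>0$.

Put $\beta=\frac12-s/6\ge0.385$. As $(\sinh w)/w\le e^{w^2/6}$, we have $Q\le e^{-\beta y^2}(y^2-w\coth w)$. The expansion

$$w\coth w=1+2\sum_{j\ge1}\frac{w^2}{w^2+\pi^2j^2}$$

shows that $w\coth w$ increases while $(w\coth w-1)/w^2$ decreases. Since $2\coth2>2$, it follows that $w\coth w\ge2$ for $w\ge2$, and $w\coth w\ge1+w^2/4$ for $w\le2$. In the first case,

$$Q\le\sup_v\,(v-2)e^{-\beta v}=\beta^{-1}e^{-1-2\beta}<0.443<m.$$

In the second, put $\gamma=(1-s/4)/(1-s/3)$, so that $1\le\gamma\le1+s/8$. Then

$$Q\le\sup_v\,\{(1-s/4)v-1\}e^{-\beta v}=m\gamma\,e^{(1-1/\gamma)/2}\le me^{3(\gamma-1)/2}\le me^{3s/16}.$$

This proves ii).

Finally, $\Phi'$ is log-concave and exceeds $0.61$ at both $t_0$ and $t_1$, while $\Phi(t_1)>1.01$. This proves iii). □

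**PROOF OF THEOREM 2.3.** The hypotheses make $\nabla^2M$ bounded and uniformly continuous. Fix a unit vector $e$. In (1.6) take $t=he$, divide by $h^2$, and let $h\to0$. This shows that $q(z)=e^T\nabla^2M(z)e$ satisfies the conditions of Lemma 3.2. So $A$ is positive definite.

Put $v_n=1/(k\sigma_n)$, $v_0=1/(k\sigma)$ and

$$W_n(v)=n^{-1/2}\sum_{i=1}^n\nabla M(vX_i).$$

By Proposition 1.1, $t_n=v_nT_n\to0$ almost surely. The gradient of (1.1) vanishes at $T_n$, so

$$W_n(v_n)=A_n\sqrt n\,t_n,\qquad A_n=\frac1n\sum_{i=1}^n\int_0^1\nabla^2M(v_nX_i-ht_n)\,dh.$$

Uniform continuity and the weak convergence of $P_n$ give $A_n\to A$ almost surely.

The derivative $W_n'(v)$ is $n^{-1/2}$ times a sum of the independent vectors $\nabla^2M(vX_i)X_i$. These have mean zero by symmetry, and are bounded uniformly for $v\ge v_0/2$. Hence $E|W_n'(v)|$ is bounded uniformly in $n$ and $v\ge v_0/2$. By integration,

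$$E\sup_{|v-v_0|\le\delta}|W_n(v)-W_n(v_0)|=O(\delta)$$

uniformly in $n$. So $W_n(v_n)-W_n(v_0)\to0$ in probability. The summands of $W_n(v_0)$ are bounded and have mean zero, so its law tends to $N(0,V)$. The theorem follows. □
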